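# The Optimal Size of Multi-label Decision Trees That Average Leaf Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-label decision trees that may send an example to several leaves and predict the top entries of the average of their label histograms, as LdSM does. We ask how much this multi-way routing can save. With $K$ labels and $r$ labels per example, a tree that sends each example to one leaf needs $\binom Kr$ leaves in the worst case, even without noise. We show that with multi-way routing the worst-case size for zero error is $K\cdot\Theta(q/\log q)^r$, where $q=\max\{2,\min\{r,\log(K/r)\}\}$. Depth $O(\log K)$ is therefore always attainable exactly when $r=O(\log K/\log\log K)$. We also determine, up to a constant factor in the exponent, the trade-off between size and the number of leaves an example may reach. Nearly the same base $\log(K/r)$ persists at small constant error. Label noise of level $\nu$ raises the size to $K^{\Theta(\nu r)}$ for fixed $r\ge1/\nu$.

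## 1 INTRODUCTION

In extreme multi-label classification each data point $x$ carries a small subset $y$ of a large label set $[K]=\{1,\dots,K\}$. Trees are used to avoid scoring all $K$ labels, and they come in two main designs.

*Label trees* [Busa-Fekete et al., 2019; Jasinska-Kobus et al., 2020] have one leaf per label, and a leaf reports only its own label. With perfect node classifiers and noiseless data, $K$ leaves give zero error. *Instance trees* [Agrawal et al., 2013; Prabhu and Varma, 2014; Siblini et al., 2018] partition the data and store a label histogram in each leaf. A forest of them aggregates one histogram per tree.

LdSM [Majzoubi and Choromanska, 2020] takes an ingredient from each design. An example may descend into several children of a node, and the histograms of all the leaves it reaches are averaged. The guarantees for LdSM are conditional: they assume that a splitting objective is optimized perfectly, or with a fixed advantage, in every node. In that analysis multi-way routing appears as a cost. We ask what it buys. *How small can an accurate tree of this kind be?*

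One might expect $K$ leaves to suffice, with leaf $i$ receiving the examples that have label $i$. But this leaf also reports every label that co-occurs with $i$. A false label that accompanies each of the $r$ true labels half of the time collects a total score of $r/2$, while a rare true label may collect about $1$. The tree must spend leaves on suppressing such false labels. We determine the worst-case price up to a factor $2^{O(r)}$, for all $K$ and $r$. For $r=\lceil\log K\rceil$, for instance, the optimal size is $K^{(1+o(1))\log\log K}$. It compares with $K$ for a label tree and $K^{(1-o(1))\log K}$ without multi-way routing.

The closest earlier lower bound is due to Tan et al. [2022]. They show that leaf averaging makes a single axis-aligned regression tree exponentially inefficient on additive models. Komusiewicz et al. [2023] and Akutsu et al. [2023] compare the sizes of trees and voting forests for binary classification, where leaf outputs can be chosen freely. Ranjan and Gneiting [2010] show that averages of calibrated forecasts are under-confident, which is the qualitative effect at work here. Our lower bounds allow arbitrary splits and any number of trees. We know of no earlier size characterization for this prediction rule.

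We borrow several ideas from other areas. Lemma 2 uses random separation [Cai et al., 2006]. The branching in Section 4 resembles the construction of representative families [Monien, 1985]. The family in Lemma 3 protects its bits unequally, as in priority encoding transmission [Albanese et al., 1996].

Section 2 defines the model, Section 3 states the results, Section 4 describes the size-optimal construction, and Section 5 concludes. All proofs are in the Supplement.

## 2 PREDICTION RULE

Examples $(x,y)$ are drawn from a distribution $\mathcal P$. As in the analysis of LdSM, each $y\subseteq[K]$ has exactly $r$ labels. We identify $y$ with its indicator vector and call $\mathcal P$ *noiseless* if $y$ is a function of $x$. Throughout, $\log=\log_2$, and $c,C,C_0$ denote positive absolute constants.

Each internal node of a *multi-way tree* sends $x$ to a nonempty set of its children, chosen by an arbitrary function of $x$. Let $\Lambda(x)$ be the set of leaves that $x$ reaches. The histogram of leaf $l$ and the score vector of $x$ are

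$$\rho^l=\mathbb E\,[\,y\mid l\in\Lambda(x)\,],\qquad s(x)=\frac1{|\Lambda(x)|}\sum_{l\in\Lambda(x)}\rho^l .$$

Leaves of probability zero are deleted. The prediction $\hat y(x)$ consists of the $r$ largest coordinates of $s(x)$, with ties broken by a fixed rule. Up to a common normalizing factor $r$, this is the LdSM rule with population histograms. The error is

$$e_r=1-\text{Precision}@r=\tfrac1r\,\mathbb E|\hat y(x)\setminus y|.$$

The *size* of a tree is its number of leaves, and its *overlap* is $\max_x|\Lambda(x)|$. A forest of $L$ ordinary trees is a multi-way tree of overlap $L$ whose root sends every example to all of its children.

Let $N(K,r,L)$ be the least $N$ such that every noiseless distribution has a zero-error tree of size at most $N$ and overlap at most $L$. Put

$$N(K,r)=N(K,r,\infty),\qquad q=\max\{2,\min\{r,\log(K/r)\}\}.$$

## 3 THEORETICAL RESULTS

### 3.1 General Properties of Multi-way Trees

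The first lemma reduces depth to size. The second gives a simple construction with bounded overlap.

**Lemma 1.** *Every multi-way tree of size $N$ can be replaced by a binary one of depth $\lceil\log N\rceil$ with the same sets $\Lambda(x)$.*

**Lemma 2.** *Let $d\in\{2,3\}$ and $d\le L\le dr$. Every noiseless distribution has a forest of $L$ trees, of total size at most*

$$\binom K{\lceil dr/L\rceil}(CL)^r\ln(2K),$$

*in which $\sum_{l\in\Lambda(x)}\rho^l$ is at least $d$ on every true label and less than $2$ on every false label.*

For lower bounds we need families in which no label set can be recovered by averaging the others.

**Definition 1** (Exposed family). A family $\mathcal Y$ of $r$-subsets of $[K_0]$ is *$\eta$-exposed*, where $0<\eta\le1$, if every $y\in\mathcal Y$ has probability vectors $\alpha_y$ on $y$ and $\beta_y$ on $[K_0]\setminus y$ such that

$$\langle\beta_y-\alpha_y,\,y'\rangle\ge\eta\quad\text{for all }y'\in\mathcal Y\setminus\{y\}.$$

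If the top $r$ coordinates of $s$ form $y$, then $\langle\alpha_y-\beta_y,s\rangle\ge0$. So $y$ can be predicted only if some histogram gives $y$ itself substantial weight.

**Lemma 3.** *There is a constant $h_0>2$ such that for all integers $h_0\le h\le r$ there is an $\eta$-exposed family $\mathcal Y$ on $r2^h$ labels with $\eta|\mathcal Y|\ge(ch/\log h)^r$.*

**Lemma 4.** *We always have $N(K,r)\ge\lfloor K/r\rfloor$. If $\mathcal Y$ is $\eta$-exposed on $K_0\le K$ labels, then $N(K,r)\ge\frac\eta4|\mathcal Y|\lfloor K/K_0\rfloor$.*

### 3.2 Relation of the Tree Size to the Multi-label Error

#### 3.2.1 Ideal Case

Our main theorem gives the optimal size for zero error on noiseless data.

**Theorem 1.** *For all $1\le r\le K$,*

$$K\left(\frac{c\,q}{\log q}\right)^{r}\;\le\;N(K,r)\;\le\;K\left(\frac{C\,q}{\log q}\right)^{r}.$$

*The upper bound is attained by a forest of $O(q^2)$ ordinary trees.*

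For fixed $r$, multi-way routing thus reduces the size from $\Theta(K^r)$ to $\Theta(K)$. Allowing different examples to reach different numbers of leaves, as LdSM does, gains at most a factor $2^{O(r)}$ over forests in the worst case.

Prediction time grows with the overlap, so we next limit it.

**Theorem 2.** *For all $L\ge1$ we have $N(K,r,L)\ge\binom Kr^{1/L}$, with equality for $L=1$. If $K\ge C_0r$, then uniformly in $K$, $r$ and $L$,*

$$\log N(K,r,L)=\Theta\!\left(\frac rL\log\frac Kr+r\log q+\log K\right).$$

Overlap divides the exponent until one of the last two terms takes over. Overlap beyond $q$ changes $\log N$ by at most a constant factor.

**Corollary 1.** *Let $K\to\infty$ with $K\ge C_0r$. Every noiseless distribution has a zero-error binary multi-way tree of depth $O(\log K)$ if and only if $r=O(\log K/\log\log K)$. With overlap one, this holds if and only if $r=O(1)$.*

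#### 3.2.2 Real Case: Constant Error and Label Noise

The exponential dependence on $r$ does not come from insisting on zero error. An *averaging predictor of size $N$* stores $N$ vectors from the convex hull of the possible label vectors. On input $x$ it outputs the top $r$ coordinates of a convex combination of them, with weights that depend arbitrarily on $x$. Examples include multi-way trees with population or empirical histograms, and nearest-neighbor rules that average the labels of $N$ training points with nonnegative weights.

**Theorem 3.** *For every $\epsilon\in(0,1/8)$ there is $C_\epsilon$ such that the following holds for $r\ge1/\epsilon$ and $K\ge C_\epsilon r$. There is a noiseless distribution, whose $r$ labels are drawn independently from $r$ disjoint blocks, on which every averaging predictor with $e_r\le\epsilon$ has size at least*

$$\big(\log(K/r)\big)^{(1-8\epsilon)r}.$$

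Finally, call $\mathcal P$ *$\nu$-noisy* if there is an $r$-set $y^*(x)$ with $\|\mathbb E[y\mid x]-y^*(x)\|_\infty\le\nu$ for all $x$. For $\nu<1/2$, the predictor $y^*$ is Bayes optimal.

**Theorem 4.** *Let $0<\nu\le1/6$, $K\ge2r$ and $L=\min\{3r,\lfloor1/(2\nu)\rfloor\}$.*

*(a) Every $\nu$-noisy distribution has a forest of $L$ trees that outputs $y^*$ and has size at most $\binom K{\lceil3r/L\rceil}(CL)^r\ln(2K)$.*

*(b) On some $\nu$-noisy distribution, every multi-way tree whose error is within $1/6$ of the Bayes error has size at least $\frac12(\nu B/2e)^{\nu r/2}$, where $B=\lfloor K/r\rfloor-1$.*

For fixed $\nu$ and $r\ge1/\nu$ the optimal size is therefore $K^{\Theta(\nu r)}$. Noise caps the useful overlap at order $1/\nu$.

## 4 ALGORITHM

We now describe the forest behind Theorem 1. Assume $r\ge2$, so that $2\le q\le r$. Let $p$ be the least power of two with $p\ge q$, and put

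$$t=\lceil r/p\rceil,\qquad T=32p(p+1).$$

We build $T$ trees in order. Every label set $y$ of positive probability runs Algorithm 2, which names one leaf in each tree. Label sets that give the same name share a leaf. The histograms of a tree are computed before anyone chooses a leaf in the next tree, so the definition is not circular.

The subroutine is a *scan* with a root $R\subseteq y$. It supports the labels of $R$ and removes false labels before they collect much score. Its *header* records $R$, the index of its first tree, the current stage $n$, and whether the scan is coarse or fine.

**Algorithm 1: Scan$(R,m,\theta)$**

1. Set $\sigma\leftarrow0\in\mathbb R^K$, and let the answer string be empty.
2. Repeat $m$ times:
   - In the next tree, enter the leaf named by the header and the answer string.
   - Add the histogram of that leaf to $\sigma$.
   - In increasing order, query each label $j$ with $\sigma_j\ge\theta$ that this scan has not yet queried, and append the bit $[j\in y]$ to the answer string.

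**Algorithm 2: Route$(y)$**

1. Set $n\leftarrow p$ and $F\leftarrow\varnothing$. We maintain $F\subseteq y$ and $|y\setminus F|\le nt$.
2. Repeat the following *cycle*, stopping as soon as $T$ trees have been used:
   - Choose $t$-subsets $R_1,\dots,R_n$ of $y$ that cover $y\setminus F$.
   - Run the *coarse* scan Scan$(F,8n,n)$.
   - For $i=1,\dots,n$, run the *fine* scan Scan$(R_i,8n,1)$.
   - If $n\ge2$, *abort* the cycle the moment one fine scan has received $r-nt/2$ positive answers. Let $F$ be the set of labels with those answers, set $n\leftarrow n/2$, and begin a new cycle.

A fine scan with $g$ positive answers costs about $n^g$ leaves per root. If $g$ is close to $r$, the scan has identified most of $y$. Fewer roots are then needed, and $n$ can be halved. The abort rule limits the cost to about $(n^{1-n/(2p)})^r$, and $\max_n n^{1-n/(2p)}$ has order $p/\log p$.

**Remark 1** (Linear splits). Suppose we run only the $p$ fine scans of stage $p$, without aborts, and take as roots cyclically consecutive groups of $t$ labels of $y$ in sorted order. By the scan properties proved below, true labels collect at least $8p$ and false labels less than $2p$. The size is at most $8p^2\binom Kt(8ep)^r\le K(Cq)^r$. Each tree finds its root by binary search and then queries single labels, so all its tests have the form $|y\cap S|\ge j$. These are linear splits when $x=y$, which is the case in our lower bound. Restricting to linear splits on such data thus costs at most a factor $(C\log q)^r$.

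## 5 CONCLUSIONS

Multi-way routing reduces the worst-case size of a histogram-averaging tree from $\binom Kr$ to $K\cdot\Theta(q/\log q)^r$, and no splitting criterion can do better. The remaining gap to label trees comes from the prediction rule itself.

Our upper bounds concern representation. They use population histograms and, apart from Remark 1, unrestricted splits. We do not show that minimizing the LdSM objective finds these trees. Our lower bounds do not cover rules that re-rank or transform the histograms. For fixed $r$ and $2\le L\le 2r$, we locate the exponent of $K$ only between $r/L$ and $\lceil2r/L\rceil$.

---

# Supplementary Material

## 6 THEORETICAL PROOFS

We repeatedly use the bound $\sum_{i\le g}\binom Qi\le(eQ/g)^g$ for $1\le g\le Q$, and the fact that $(eQ/z)^z$ increases in $z$ on $(0,Q]$.

**Proof of Lemma 1.** Arrange the leaves in a balanced binary tree. Send $x$ to a child exactly when some leaf of $\Lambda(x)$ lies below that child. ∎

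**Proof of Lemma 2.** There is a family $\mathcal W$ of subsets of $[K]$ with the following property. For every $r$-set $y$ and every $Z$ disjoint from $y$ with $|Z|\le Lr$, some $W\in\mathcal W$ contains $y$ and avoids $Z$. Indeed, include each label in $W$ independently with probability $1/(L+1)$. A fixed pair $(y,Z)$ is then separated with probability at least $(e(L+1))^{-r}$, and there are at most $(K+1)^{(L+1)r}$ pairs. By a union bound we can take

$$|\mathcal W|=\big\lceil(e(L+1))^r(L+1)r\ln(K+1)\big\rceil.$$

Let $t=\lceil dr/L\rceil\le r$. Taking consecutive cyclic windows of $y$ gives $t$-subsets $R_1(y),\dots,R_L(y)$ that cover each label of $y$ at least $d$ times.

Build the trees in order. Let $Z_j(y)$ be the set of false labels whose total score from the first $j-1$ trees is at least $1$. Every histogram has mass $r$, so $|Z_j(y)|\le Lr$. Choose $W_j(y)\in\mathcal W$ containing $y$ and avoiding $Z_j(y)$. In tree $j$, place $y$ in the leaf named $(R_j(y),W_j(y))$.

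Every label set in this leaf contains $R_j(y)$ and lies inside $W_j(y)$. Its histogram is therefore $1$ on $R_j(y)$ and $0$ on $Z_j(y)$. So true labels collect at least $d$. A false label collects nothing once its total reaches $1$, so it ends below $2$. The size is at most $L\binom Kt|\mathcal W|$, which gives the claim because $L\le3r$. ∎

**Proof of Lemma 3.** Put

$$k=\left\lceil\frac r{\log h}\right\rceil,\quad v=r-k,\quad u=\left\lfloor\log\frac{2^{-16}h}{\log h}\right\rfloor,\quad \delta_i=\frac1{2i^2},\quad h_i=\lfloor\delta_ih\rfloor .$$

For $h_0$ large we have $u\ge1$, $v\ge1$ and $h\ge2u^2$. Hence $h_i\ge\delta_ih/2$ for $i\le u$. Also $\sum_i\delta_i<1$, so $\sum_ih_i\le h$.

*Codes.* For each $i\le u$ we choose two codes.

First, the Gilbert–Varshamov bound gives $\mathcal C_i\subseteq\{0,1\}^v$ with minimum distance at least $\delta_iv$ and $|\mathcal C_i|\ge2^{v(1-\mathsf H(\delta_i))}$. Here $\mathsf H$ is the binary entropy.

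Second, there is a map $E_i:\{0,1\}^v\to(\{0,1\}^{h_i})^k$ such that the images of distinct words agree in fewer than $r/h_i$ of the $k$ positions. To see this, choose the images one at a time and let $a=\lceil r/h_i\rceil$. Each earlier image rules out at most a fraction $\binom ka2^{-h_ia}\le2^{k-r}=2^{-v}$ of the candidates. There are fewer than $2^v$ earlier images, so a candidate always remains.

*The family.* Use $v$ small blocks of labels, each indexed by $\{0,1\}^u$, and $k$ large blocks, each indexed by $\prod_i\{0,1\}^{h_i}$. This takes at most $r2^h$ labels. Each $(z^1,\dots,z^u)\in\mathcal C_1\times\dots\times\mathcal C_u$ defines a member $y$ of $\mathcal Y$ with the following labels:

- $(z^1_j,\dots,z^u_j)$ in small block $j$;
- $(E_1(z^1)_j,\dots,E_u(z^u)_j)$ in large block $j$.

*Exposure.* Let $\alpha_y$ be uniform on the $k$ large-block labels of $y$. Let $V_i$ consist of the small-block labels that agree with the label of $y$ in their block on the first $i-1$ bits and differ from it on bit $i$. Then $V_i\cap y=\varnothing$ and $|V_i|=v2^{u-i}$. Let $\beta_y$ be the mixture of the uniform distributions on $V_1,\dots,V_u$ with weights proportional to $\delta_i$. The weight of $V_i$ is at least $\delta_i$.

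Take $y'\ne y$ in $\mathcal Y$, and let $i$ be the first index at which their codewords differ. Then $y'$ has at least $\delta_iv$ labels in $V_i$. Since $2^i/i^6\ge2^{-11}$ for all $i\ge1$, we have $\delta_i^32^i\ge2^{-14}$, and so

$$\langle\beta_y,y'\rangle\ge\delta_i^2\,2^{i-u}\ge2^{-14-u}/\delta_i .$$

The sets $y$ and $y'$ share a large-block label only where their images under $E_i$ agree. Therefore

$$\langle\alpha_y,y'\rangle<\frac r{kh_i}\le\frac{2\log h}{\delta_ih}\le2^{-15-u}/\delta_i .$$

As $\delta_i\le1/2$, the family is $\eta$-exposed with $\eta=2^{-14-u}$.

*Size.* The constant $\kappa=\sum_{i\ge1}\mathsf H(\delta_i)$ is finite, and $|\mathcal Y|\ge2^{v(u-\kappa)}$. We have $ku\le r+\log h\le2r$ and $u+14\le15r$. Hence $\eta|\mathcal Y|\ge2^{r(u-\kappa-17)}$. Finally, $2^u\ge2^{-17}h/\log h$. ∎

**Proof of Lemma 4.** Take $D=\lfloor K/K_0\rfloor$ copies of $\mathcal Y$ on disjoint sets of labels. For the first claim, let $\mathcal Y$ be a single set, with $K_0=r$ and $\eta=1$. Let $x=y$, and give each member of copy $j$ probability proportional to $\xi^j$.

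Each leaf receives a set of members. Call the first copy represented in a leaf its *owner*. Choose $\xi>0$ so small that, conditionally on any leaf, the probability of lying outside the owner is at most

$$\zeta=\frac{\eta}{8KD|\mathcal Y|}.$$

Consider a zero-error tree. We may assume that it has $N\le D|\mathcal Y|$ leaves, since otherwise both claims hold.

Fix $y$ in copy $j$. Suppose it reaches no leaf owned by $j$. Then all its labels score at most $\zeta$. The scores sum to $r$, so some false label scores at least $r(1-\zeta)/K>\zeta$. This contradicts zero error. Thus every copy owns a leaf, which proves the first claim.

Now let $\mathcal Y$ be exposed. Write $\mu_l(y)$ for the conditional probability of $y$ in leaf $l$, and suppose that $\mu_l(y)<\eta/4$ for all $l\in\Lambda(y)$. A leaf $l\in\Lambda(y)$ owned by $j$ satisfies

$$\langle\alpha_y-\beta_y,\rho^l\rangle\le\mu_l(y)-\eta\,\big(1-\zeta-\mu_l(y)\big)\le-\eta/4 .$$

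Any other leaf satisfies $\langle\alpha_y-\beta_y,\rho^l\rangle\le\zeta$. The sum over $\Lambda(y)$ is thus at most $N\zeta-\eta/4<0$, which again contradicts zero error.

So each of the $D|\mathcal Y|$ members has conditional probability at least $\eta/4$ in some leaf. A leaf can do this for at most $4/\eta$ members. ∎

**Proof of Theorem 1.**

*Lower bound.* If $q<h_0$, use $N(K,r)\ge\lfloor K/r\rfloor\ge K2^{-r}$. Otherwise take $h=\lfloor q\rfloor$ in Lemma 3. Then $K_0=r2^h\le\min\{K,4^r\}$, and Lemma 4 gives

$$N(K,r)\ge\frac K{8\cdot4^r}\left(\frac{ch}{\log h}\right)^r.$$

*Upper bound.* For $r=1$, use one leaf per label. For $r\ge2$, use the forest of Section 4. We have $p<2r$ and $r\le pt<2r$. So the invariant of Algorithm 2 holds initially, and each abort threshold $r-nt/2$ is a positive integer. An abort leaves $|y\setminus F|=nt/2$, which preserves the invariant.

*Properties of a scan.* Label sets with the same header enter the same first leaf. By induction, as long as their answers coincide, they have the same $\sigma$, make the same queries and enter the same leaves. The header and the answer string therefore determine which labels were queried. Also, for a fixed header and tree, two different answer strings differ in a position common to both. Three facts follow.

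1. Every histogram in the scan equals $1$ on the root $R$.
2. A false label collects less than $\theta+1$, even if the scan is interrupted. It is queried as soon as its total reaches $\theta$, and all later histograms of the scan vanish on it.
3. The scan makes at most $mr/\theta$ queries, because the coordinates of $\sigma$ sum to at most $mr$.

*Zero error.* A complete cycle at stage $n$ uses $8n(n+1)$ trees. Each true label lies in $F$ or in some $R_i$, so it collects at least $8n$. In any cycle at stage $n$, complete or not, a false label collects less than $(n+1)+2n\le4n$.

There is at most one incomplete cycle per stage, and the stages sum to less than $2p$. The incomplete cycles therefore use fewer than $16p(p+1)$ trees in total, and give each false label less than $8p$.

Complete cycles use the remaining trees, of which there are more than $16p(p+1)$. Over each complete cycle, every true label gains on every false label at an average rate above

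$$\frac{4n}{8n(n+1)}\ge\frac1{2(p+1)}$$

per tree. The total gain exceeds $8p$. So every true label strictly outscores every false label.

*Number of roots.* We claim that $\binom Kt\le K(2e)^r$. This is clear if $t=1$. If $t\ge2$, then $q<r$, so $K/r\le2^q$. Since $t-1<r/q$,

$$\binom Kt\le K\binom K{t-1}\le K\left(\frac{eKq}r\right)^{r/q}\le K(eq\,2^q)^{r/q}\le K(2e)^r .$$

*Number of answer strings.* A fine scan at stage $n$ makes at most $8nr$ queries and has at most $g$ positive answers. Here $g=r$ if $n=1$, and $g=r-nt/2\le r(1-n/(2p))$ otherwise. Fix the header, and pad answer strings with zeros to length $8nr$. Padding is injective on the strings present in a fixed tree. It is also injective on the strings that trigger an abort, since each of these ends with its $g$-th one. Each of these two collections thus has size at most

$$\left(\frac{8enr}g\right)^g\le e^r(8n)^g\le(8e)^r\big(n^{1-n/(2p)}\big)^r\le\left(\frac{16ep}{\ln p}\right)^r .$$

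For the last step, if $n\le\sqrt p$, use $\sqrt p\le p/\ln p$. If $n>\sqrt p$, use

$$n^{1-n/(2p)}\le n\,e^{-n\ln p/(4p)}\le\frac{4p}{e\ln p}.$$

*Number of leaves.* Put $A=\binom Kt(16ep/\ln p)^r$. There are at most $Tp$ choices for the first tree and the stage of a scan. Fine scans therefore contribute at most $TpA$ leaves to each tree.

A nonempty set $F$ is determined by the header and the answer string of an aborted fine scan. So at most $1+TpA$ sets occur as roots of coarse scans. A coarse scan makes at most $8r$ queries. The total size is at most

$$T^2p\,\big(A+(1+TpA)\,2^{8r}\big).$$

Since $T$ and $p$ are bounded by polynomials in $r$, and $q\le p<2q$, this is at most $K(Cq/\log q)^r$. ∎

**Proof of Theorem 2.** The prediction is determined by $\Lambda(x)$, which takes at most $N^L$ values. On a distribution supported on all $r$-sets, zero error forces $N^L\ge\binom Kr$. For $L=1$, one leaf per label set attains this bound.

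*Lower bound on $\log N$.* The inequality just proved gives the term $\frac rL\log\frac Kr$. Fix a constant $q_0>2$ such that $cq/\log q\ge\sqrt q$ for all $q\ge q_0$, and let $C_0=2^{q_0}$. If $q\ge q_0$, Theorem 1 gives $\log N\ge\log K+\frac r2\log q$. Otherwise $r<q_0$, and $N\ge\lfloor K/r\rfloor$ gives the last two terms.

*Upper bound on $\log N$.* For $L=1$, use $\log\binom Kr\le r\log(eK/r)$. For $L\ge2$, apply Lemma 2 with $d=2$ and $L'=\min\{L,\lceil q\rceil\}$ trees. It yields zero error with

$$\log N=O\!\left(\frac r{L'}\log\frac Kr+r\log q+\log K\right).$$

It remains to note that $1/L'\le1/L+1/q$ and $\frac rq\log\frac Kr\le\max\{r,\log K\}$. ∎

**Proof of Corollary 1.** By Lemma 1, the optimal worst-case depth is $\lceil\log N(K,r)\rceil$. By Theorem 2, this is $O(\log K)$ exactly when $r\log q=O(\log K)$. That condition, like the claimed one, forces $r=O(\log K)$. In this range $q=\Theta(r)$, so the condition is equivalent to $r\log r=O(\log K)$, that is, to $r=O(\log K/\log\log K)$. With overlap one the optimal depth is $\lceil\log\binom Kr\rceil$, which is $O(\log K)$ exactly when $r=O(1)$. ∎

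**Proof of Theorem 3.** Put

$$B=\lfloor K/r\rfloor,\quad m=\left\lfloor\frac{\epsilon\log B}{\log\log B}\right\rfloor,\quad k=\lceil4\epsilon r\rceil,\quad d=2\epsilon r,\quad w=\frac{2rm}k .$$

For $C_\epsilon$ large we have $2\le m\le B$. Also $w\log m\le m\log m/(2\epsilon)\le\log B$, so $m^w\le B$.

Take $k$ large blocks of $B$ labels and $r-k$ small blocks of $m$ labels. Draw one uniform label $i_j$ from each block $j$, independently, and let $x=y$. Every stored vector and every score vector sums to $1$ on each block. Define the linear function

$$\phi_y(\rho)=\sum_{j\text{ small}}\rho_{i_j}+w\sum_{j\text{ large}}\rho_{i_j}.$$

If $e_r\le\epsilon$, then by Markov's inequality $|\hat y\setminus y|\le d$ with probability at least $1/2$. Fix such a $y$, with score vector $s$, and let $\tau$ be the smallest score in $\hat y$.

At least $k-d\ge k/2$ true labels in large blocks score at least $\tau$. At least $r-k-d$ small blocks contain no falsely predicted label. In each of these blocks the false labels score at most $\tau$, so $s_{i_j}\ge1-m\tau$. Hence

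$$\phi_y(s)\ge(r-k-d)-rm\tau+wk\tau/2=r-k-d .$$

By linearity, some stored vector $\rho$ satisfies $\phi_y(\rho)\ge r-k-d$.

Now fix $\rho$ and let $y$ be random. We use $a^z\le1+(a-1)z$ for $a\ge1$ and $z\in[0,1]$. In a small block it gives $\mathbb E\,m^{\rho_{i_j}}\le2$. In a large block it gives $\mathbb E\,m^{w\rho_{i_j}}\le\mathbb E\,B^{\rho_{i_j}}\le2$. By independence and Markov's inequality,

$$\Pr[\phi_y(\rho)\ge r-k-d]\le2^rm^{-(r-k-d)} .$$

Since $k+d\le7\epsilon r$, a union bound over the $N$ stored vectors gives $N\ge2^{-r-1}m^{(1-7\epsilon)r}$. For $C_\epsilon$ large, this is at least $(\log(K/r))^{(1-8\epsilon)r}$. ∎

**Proof of Theorem 4.**

(a) Apply Lemma 2 with $d=3$ to the noiseless pairs $(x,y^*(x))$. Routing depends only on $x$, so replacing $y^*$ by $y$ changes each histogram entry by at most $\nu$. Each total score changes by at most $L\nu\le1/2$. Labels in $y^*(x)$ therefore collect at least $5/2$, and all other labels collect less than $5/2$.

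(b) Take $r$ blocks, each with $B$ ordinary labels and one default label. Let $x=(x_1,\dots,x_r)$ choose a uniform ordinary label from each block, independently. Given $x$, the label in block $j$ is $x_j$ with probability $1-\nu$ and the default label otherwise. This distribution is $\nu$-noisy, with Bayes precision $1-\nu$.

Every histogram equals $\nu$ on each of the $r$ default labels. So every predicted label scores at least $\nu$.

If fewer than half of the $x_j$ are predicted, the conditional precision is at most $1/2$, which is at least $1/3$ below the optimum. A tree within $1/6$ of the Bayes error thus predicts at least half of the $x_j$ with probability at least $1/2$. On this event $\sum_js_{x_j}\ge\nu r/2$, so some leaf $l$ has $\sum_j\rho^l_{x_j}\ge\nu r/2$.

For a fixed $l$, the summands are independent, lie in $[0,1]$, and have total mean at most $\mu=r/B$. The Chernoff bound $\Pr[\text{sum}\ge a]\le(e\mu/a)^a$ shows that this event has probability at most $(2e/(\nu B))^{\nu r/2}$. A union bound over the leaves completes the proof. ∎
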